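# Least Dither Amplitude for Small Overshoot in Extremum Seeking Regulation with an Unknown Control Direction and an Uncertain Exosystem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of a small overshoot in extremum-seeking regulation when the control direction is unknown and an exosystem of unknown frequency, at most $\bar\sigma$, modulates the control coefficient. We take the regulator of Wang, Guay and Dochain, with phase gain $k\ge1$, on an unstable scalar plant satisfying their assumptions, and allow any dither fixed in advance. The overshoot must stay below $\nu$, uniformly over starting times and an open set of initial states. For a fixed modulation depth and small $k\nu$, the least root-mean-square or peak dither amplitude has order
$$\max\Big\{\frac1{k\nu},\ \min\Big\{\sqrt{\bar\sigma/k},\ \exp\Theta\Big(\frac1{k\nu}\Big)\Big\}\Big\}.$$
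Thus no waveform improves on the sinusoid by more than a constant factor until the exosystem bandwidth is exponentially large. Beyond that point, one periodic frequency sweep serves all exosystem frequencies. The lower bound extends to every fixed dither-affine regulator with locally Lipschitz data and linearly independent feedback shapes. The upper bounds hold semi-globally for minimum-phase output-feedback plants of relative degree one. They require a bounded reference speed and a coefficient that is bounded away from zero and has a bounded sum of Fourier amplitudes.

## 1. Introduction

Output regulation asks a feedback law to track references and reject disturbances produced by an exosystem (Isidori and Byrnes, 1990; Huang, 2004). When the sign of the control coefficient is unknown, the classical tool is the gain of Nussbaum (1983), whose transients can be very large. Extremum-seeking control (ESC) offers an alternative (Scheinker and Krstić, 2013, 2014). A fast dither keeps the closed loop near a Lie bracket average that does not depend on this sign (Dürr et al., 2013).

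Wang, Guay and Dochain (2023) applied this idea to the plants
$$
\begin{aligned}
\dot z&=F(w)z+G(y,v,w)y+D_1(v,w),\\
\dot y&=H(w)z+K(y,v,w)y+b(v,w)u+D_2(v,w),\\
e&=y-q(v,w),\qquad \dot v=S(\sigma)v.
\end{aligned}\tag{1}
$$
The data are smooth, $y$ and $u$ are scalar, and $w$, $\sigma$ and the sign of $b$ are unknown. With their gain function $\rho$ set to one, their two regulators both become
$$u=\sqrt{\alpha\omega}\cos(\omega t+ke^2)+\chi_s(\eta,\vartheta),\tag{2a}$$
$$\dot\eta=M\eta+N\varpi,\qquad \dot\varpi=-\varpi+u,\qquad \dot\vartheta=-\gamma_0\eta(\eta^{\top}\vartheta-\varpi).\tag{2b}$$
The internal model output $\chi_s$ is smooth, has compact support and vanishes at $\eta=0$. They obtain practical regulation for large $\omega$, and their simulations show none of the overshoot of a Nussbaum design.

A particular feature of (1) is that the uncertain exosystem drives the control coefficient, so it can resonate with the dither. If $b=1+\epsilon\cos\omega t$, then $bu$ contains the non-oscillating term $\frac\epsilon2\sqrt{\alpha\omega}\cos(ke^2)$, which grows with $\omega$. Placing $\omega$ above the largest exosystem frequency $\bar\sigma$ avoids this, at an amplitude proportional to $\sqrt{\bar\sigma}$. One might hope to do much better with multi-tone, chirped or pseudo-random dithers. This leads to the following problem:

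*Given $\nu>0$ and $\bar\sigma\le\infty$, find the least amplitude of a dither, of arbitrary waveform, that keeps the overshoot below $\nu$ for both control directions and all exosystem frequencies up to $\bar\sigma$.*

Earlier work mainly gives sufficient conditions. Lu et al. (2026) make the overshoot of strict-feedback systems arbitrarily small by ESC. Wang, Tan and Pu (2026) obtain
$$|e(t)|\le \exp(-\lambda_0(t-s))\,|e(s)|+\nu\tag{3}$$
for plants of relative degree one. Both results take the dither frequency sufficiently large. Mazenc, Malisoff and Fridman (2024) give explicit parameter bounds for linear time-varying plants. Suttner and Dashkovskiy (2020) and Labar, Ebenbauer and Marconi (2022) study the robustness of Lie bracket approximations to disturbances. Tan, Nešić and Mareels (2008) compare waveforms on a static map. Scheinker (2026) proves a lower bound on the frequency of a specific multi-tone design, caused by beats among its own tones. We know of no earlier lower bound in terms of the exosystem bandwidth that covers all waveforms.

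Theorem 1 gives such a bound for locally Lipschitz closed loops that are affine in a dither fixed in advance. It requires a region where the error drifts outward and the feedback shapes are linearly independent. Theorem 2 gives two semi-global designs for (1), under a minimum-phase condition and bounds on the reference speed and on the coefficient. One of them needs no bound on the exosystem frequencies. For regulator (2) on an unstable scalar plant, these theorems combine into the law stated in the abstract (Corollary 2). Its term $1/(k\nu)$ is the familiar trade between amplitude and ripple. The contribution of this paper is the dependence on $\bar\sigma$.

Section 2 states the assumptions and proves two lemmas. Section 3 contains the main results, and Section 4 applies them to the scalar example.

**Notation:** $\|\cdot\|$ denotes the Euclidean or induced norm, $\mathrm{col}$ stacks vectors, and $\imath$ is the imaginary unit. We write $\|p\|_1$, $\|p\|_2$ and $\|p\|_\infty$ for the mean, root-mean-square and peak values of $\|p(t)\|$ on $[0,1]$. For an interval $I$ of length $|I|$, let $\hat p_I(\xi)=\int_Ip(\tau)\exp(-\imath\xi\tau)\,d\tau$.

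## 2. Preliminaries

### 2.1. Standing Assumptions

The lower bound concerns closed loops of the form
$$\dot e=f_1(X)+b(t)\,\phi(X)^{\top}p(t),\qquad \dot\zeta=f_2(X)+\psi(X)p(t).\tag{4}$$
Here $X=\mathrm{col}(e,\zeta)$ is finite-dimensional and $p\in L^2([0,1];\mathbb R^m)$ is the dither. We call the components of $\phi$ the feedback shapes. With $P=\mathrm{col}(bp,p)$, system (4) reads $\dot X=f(X)+g(X)P$.

Fix a modulation depth $\epsilon\in(0,1)$. For $\bar\sigma\in(0,\infty]$, the coefficient $b$ ranges over
$$\mathcal B(\bar\sigma)=\{\pm1\}\cup\{\pm(1+\epsilon\cos(\sigma t+\varphi)):\ \sigma,\varphi\in\mathbb R,\ 1\le\sigma\le\bar\sigma\}.$$

**Assumption 1.** The maps $f,\phi,\psi$ are locally Lipschitz. On some nonempty open set $\mathbb O$, we have $f_1>0$ and the functions $\phi_1,\dots,\phi_m$ are linearly independent.

Under Assumption 1, there are $X_1,\dots,X_m\in\mathbb O$ such that the vectors $\phi(X_j)$ form a basis. Hence there are constants $L\ge1$ and $a,\mu,r_0\in(0,1]$ such that the closed balls $\mathbb B_j$ of radius $r_0$ about $X_j$ lie in $\mathbb O$, and
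$$
\begin{gathered}
\|f\|\le L,\quad \|g\|\le L,\quad \mathrm{Lip}(g)\le L,\quad f_1\ge a\quad\text{on each }\mathbb B_j,\\
\max_j|\phi(X_j)^{\top}c|\ge\mu\|c\|\quad\text{for all }c\in\mathbb C^m.
\end{gathered}\tag{5}
$$

**Definition 1.** A dither has *overshoot at most $\nu$* if $e(t)\le e(s)+\nu$ for every admissible coefficient, all $0\le s\le t\le1$, and every solution that stays in $\mathbb O$ on $[s,t]$.

When $\mathbb O\subset\{e>0\}$, this requirement is weaker than (3).

The upper bounds concern the full class (1).

**Assumption 2.** The parameter $w$ and the trajectory $v(t)$ stay in fixed compact sets $\mathbb W$ and $\mathbb V$. The matrix $F(w)$ is Hurwitz on $\mathbb W$. The reference speed $|\frac d{dt}q(v(t),w)|$ has a common bound for all admissible $v(0),\sigma,w$.

**Assumption 3.** There are constants $0<b_0\le B$ and $\bar\sigma\le\infty$ such that every admissible coefficient $b(t)=b(v(t),w)$ satisfies
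$$b(t)=\sum_jc_j\exp(\imath\sigma_jt),\qquad \sum_j|c_j|\le B,\qquad |\sigma_j|\le\bar\sigma,\qquad |b(t)|\ge b_0\quad(t\in\mathbb R).$$

**Remark 1.** A bound $B$ exists, whatever the frequencies, if $b$ is polynomial in $v$ and $v$ is a sum of a fixed number of sinusoids with bounded amplitudes. Neither a polynomial steady-state input nor persistent excitation is assumed.

### 2.2. Lie Bracket Estimates

For a solution of $\dot X=f(X)+g(X)P$ and an interval $I=[s,t]$, let
$$\mathcal R(I)=\Big\|\int_I\big(g(X(\tau))-g(X(s))\big)P(\tau)\,d\tau\Big\|.$$
This remainder contains all the motion generated by Lie brackets. The first lemma says that an input with Fourier integrals at most $\theta$ generates motion of order at most $\theta^2$ per octave. The proof uses the subdivision argument of Young (1936) and Lyons (1998), together with the standard device of averaging over shifted dyadic grids.

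**Lemma 1.** *Let $\|f\|$, $\|g\|$ and $\mathrm{Lip}(g)$ be at most $L$ everywhere. Let $|J|\le1$ and $E,R,\theta>0$. Suppose that*
$$\int_J\|P\|^2\le E,\qquad \|\hat P_I(\xi)\|\le\theta\quad\text{for all intervals }I\subset J\text{ and all }|\xi|\le R.$$
*Let $\Lambda\ge1$ be an integer with $2^\Lambda\ge\max\{R,E/\theta^2\}$, and put $D=(\Lambda+4)\theta$. Then*
$$\mathcal R(J)\le L^2\exp(LD)\,\big(D|J|+\Lambda\theta^2+10E/R\big).$$

*Proof:* Write $J=[s,t]$. Extend $P$ by zero outside $J$, and extend $X$ continuously by constants. For $\tau\in[0,1]$ and $n\ge-1$, partition $[s-\tau,s-\tau+2]\supset J$ into intervals $I$ of length $\ell=2^{-n}$. Put $\gamma_I=\int_IP$ and define, over this partition,
$$S_n=\sum_I\|\gamma_I\|^2,\qquad d_n=\max_I\|\gamma_I\|,\qquad T_n=\sum_I\mathcal R(I).$$
Then $T_{-1}=\mathcal R(J)$. Also $T_n\to0$, because $X$ is uniformly continuous and $P$ is integrable.

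The hypothesis at $\xi=0$ and the Cauchy–Schwarz inequality give
$$d_n\le\min\{\theta,\sqrt{E\ell}\}\le\theta\min\{1,2^{(\Lambda-n)/2}\}.$$
Hence $\sum_{n\ge0}d_n\le D$.

For $n\ge0$, averaging over the shift and applying Plancherel's theorem gives
$$
\int_0^1S_n\,d\tau=\frac1\ell\int_{\mathbb R}\Big\|\int_x^{x+\ell}P\Big\|^2dx
=\frac1{2\pi\ell}\int_{\mathbb R}\|\hat P_J(\xi)\|^2\,\frac{4\sin^2(\xi\ell/2)}{\xi^2}\,d\xi.
$$
The last fraction has integral $2\pi\ell$ and is at most $\min\{\ell^2,4/\xi^2\}$. Therefore
$$\int_0^1S_n\,d\tau\le\min\Big\{\ell E,\ \theta^2+\frac{4E}{\ell R^2}\Big\}.$$
We use the second bound on the levels with $2^n<R$. There are at most $\Lambda$ of them, and they contribute at most $\Lambda\theta^2+8E/R$. By the first bound, the other levels contribute at most $2E/R$. We can thus fix $\tau$ so that $\sum_{n\ge0}S_n\le\Lambda\theta^2+10E/R$.

Let $I$ have left half $I'$ and right half $I''$. The increment of $X$ over $I'$ has norm at most $L|I'\cap J|+L\|\gamma_{I'}\|+\mathcal R(I')$. Consequently
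$$\mathcal R(I)\le\mathcal R(I')+\mathcal R(I'')+L\|\gamma_{I''}\|\big(L|I'\cap J|+L\|\gamma_{I'}\|+\mathcal R(I')\big).$$
Summing over a level gives
$$T_{n-1}\le(1+Ld_n)T_n+L^2(d_n|J|+S_n),\qquad n\ge0.$$
Iterating this inequality and using $\prod_{n\ge0}(1+Ld_n)\le\exp(LD)$ proves the lemma. $\square$

The second lemma is a near-identity transformation in the tradition of Kurzweil and Jarník (1987) and Dürr et al. (2013). It contains a free function $\beta$, which will absorb the fast variation of $b$.

**Lemma 2.** *Let $\Psi\in C^2[r,r_1]$ satisfy $\Psi'>0$, and put $\kappa=\frac18b_0^2\min\Psi'$. There is $\delta_0>0$, depending only on $\Psi,b_0,B$, with the following property.*

*Let $k\ge1$ and $0<k\delta\le\delta_0$. Let $\omega(t)>0$ be continuous, $\dot\Phi=\omega$, and $|b(t)|\le B$. Suppose that $x:[t_1,t_2]\to[r,r_1]$ solves*
$$\dot x=d(t)+b(t)\,\delta\omega(t)\cos\big(\Phi(t)+k\Psi(x)\big).$$
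*Let $\beta$ be a complex Lipschitz function such that*
$$|\beta|\le2B,\qquad b\,\mathrm{Re}\,\beta\ge b_0^2/2,\tag{6}$$
*and put $\varrho=\delta\big(\omega(b-\beta)+\imath\dot\beta\big)$. Then*
$$x(t_2)-x(t_1)\le6B\delta+\int_{t_1}^{t_2}\big(2|d|+2|\varrho|-\kappa k\delta^2\omega\big)\,dt.\tag{7}$$

*Proof:* Let $Q=\exp(\imath(\Phi+k\Psi(x)))$, $Z=-\imath\delta\beta Q$, $W=\delta\omega bQ$ and $V=\varrho Q$. Then
$$\dot x=d+\mathrm{Re}\,W,\qquad \dot Z=W-V+\imath k\Psi'\dot xZ.$$
Define $\tilde x=x-\mathrm{Re}\,Z-\frac k4\Psi'(x)\,\mathrm{Im}(Z^2)$. Using $2\,\mathrm{Im}Z\,\mathrm{Re}W=\mathrm{Im}(ZW)+\mathrm{Im}(Z\overline W)$, we obtain
$$
\begin{aligned}
\dot{\tilde x}={}&\tfrac k2\Psi'\,\mathrm{Im}(Z\overline W)\\
&+d\,(1+k\Psi'\,\mathrm{Im}Z)+\mathrm{Re}V+\tfrac k2\Psi'\,\mathrm{Im}(ZV)\\
&-\dot x\,\big(\tfrac k4\Psi''\,\mathrm{Im}(Z^2)+\tfrac{k^2}2\Psi'^2\,\mathrm{Re}(Z^2)\big).
\end{aligned}
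$$
Since $\mathrm{Im}(Z\overline W)=-\delta^2\omega b\,\mathrm{Re}\beta$, the first line is at most $-2\kappa k\delta^2\omega$. Since $|Z|\le2B\delta$, the other two lines sum to at most
$$(1+C_0k\delta)(|d|+|\varrho|)+C_0k^2\delta^2(|d|+B\delta\omega),$$
where $C_0$ depends only on $\Psi$ and $B$. For small $\delta_0$ we therefore have
$$\dot{\tilde x}\le2|d|+2|\varrho|-\kappa k\delta^2\omega,\qquad |\tilde x-x|\le3B\delta.$$
Integration gives (7). $\square$

## 3. Main Results

### 3.1. A Lower Bound for All Dither Waveforms

**Theorem 1.** *Under Assumption 1, there are $c,\nu_0>0$, depending only on $\epsilon$ and the constants $L,a,\mu,r_0$, such that the following holds for $0<\nu\le\nu_0$ and $\bar\sigma\in(0,\infty]$. Every dither with overshoot at most $\nu$ for system (4) and the coefficients $\mathcal B(\bar\sigma)$ satisfies*
$$\|p\|_1\ge\frac c\nu,\qquad \|p\|_2\ge c\max\Big\{\frac1\nu,\ \min\big\{\sqrt{\bar\sigma},\ \exp(c/\nu)\big\}\Big\}.\tag{8}$$

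*Proof:* Put
$$\theta=\frac{4\nu}{\epsilon\mu},\qquad \kappa_1=\frac{9L+1}a,\qquad h=\kappa_1\theta.$$
Take $\nu_0$ so small that $h\le1$ and $Lh+9L\theta+2\nu<r_0$. For a solution starting at $X_j$, we first compose $f$ and $g$ with the nearest-point projection onto $\mathbb B_j$. The first line of (5) then holds everywhere.

*Step 1: a situation that forces overshoot.* Let $J=[s,t]\subset[0,1]$ with $|J|\le h$, let $b\in\mathcal B(\bar\sigma)$, and let $X(s)=X_j$. Suppose that
$$\Big\|\int_s^{t'}P\Big\|\le9\theta\quad\text{and}\quad\mathcal R([s,t'])\le2\nu\quad\text{for all }t'\in J,\tag{9}$$
and that
$$|J|=h\qquad\text{or}\qquad\phi(X_j)^{\top}\int_Jbp\ge4\nu.\tag{10}$$
By (9), $\|X-X_j\|\le Lh+9L\theta+2\nu<r_0$ on $J$. So $X$ solves the original system and stays in $\mathbb O$. Moreover,
$$e(t)-e(s)\ge a|J|+\phi(X_j)^{\top}\int_Jbp-2\nu\ge2\nu.$$
When $|J|=h$, the last inequality follows from $ah-9L\theta=\theta\ge4\nu$. The overshoot is at most $\nu$, so (9) and (10) cannot both hold.

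*Step 2: the mean amplitude.* Suppose that $\|p\|_1\le c_0/\nu$. Since $\lfloor1/h\rfloor\ge1/(2h)$, some window $[s,s+h]\subset[0,1]$ has $\int\|p\|\le2h\|p\|_1$. For $b=\pm1$, the integral of $\|P\|$ over this window is at most $\eta_0=12\kappa_1c_0/(\epsilon\mu)$.

Let $t$ be the first time in the window at which $\|\int_s^tp\|=\theta$. If there is no such time, let $t=s+h$. In the first case, (5) lets us choose $j$ and the sign of $b$ so that $\phi(X_j)^\top\int_s^tbp\ge\mu\theta$. Thus (10) holds for $J=[s,t]$ in both cases.

With $Y=\max_J\|X-X_j\|$, we have
$$\mathcal R([s,t'])\le L\eta_0Y,\qquad Y\le L(\kappa_1+2)\theta+L\eta_0Y.$$
For small $c_0$ these give $\mathcal R([s,t'])\le2L^2\eta_0(\kappa_1+2)\theta\le2\nu$. Then (9) also holds, contrary to Step 1. Hence $\|p\|_2\ge\|p\|_1\ge c_0/\nu$. Reducing $\nu_0$, we may assume that $U:=\|p\|_2\ge1$.

*Step 3: choice of the exosystem.* Fix $A\ge1$ so large that
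$$L^2\exp(9L/A)\,(9\kappa_1+131)/A\le\epsilon\mu/2.\tag{11}$$
Then fix $c_1\in(0,1]$ with $6A\kappa_1c_1^2\le1$ and $24Ac_1\le\epsilon\mu$. Suppose, for a contradiction, that
$$U\le c_1\min\{\sqrt{\bar\sigma},\exp(c_1/\nu)\}.\tag{12}$$
Put $E(I)=\int_I\|p\|^2$ and $R_0=2A\kappa_1U^2\ge2$. Choose a window $J_0\subset[0,1]$ of length $h$ with $E(J_0)\le2hU^2=R_0\theta/A$.

Call a pair $(I,\xi)$ *resonant* if $I\subset J_0$ is a closed interval, $\xi\ge1$ and $\|\hat p_I(\xi)\|\ge\theta$. Define its *cost* to be $\xi+2AE(I)/\theta$.

*Case A: some resonant pair has $\xi\le R_0$.* This pair has cost at most $3R_0$. By compactness, there is a resonant pair $(J,\sigma)$ of least cost. By (12), it satisfies $\sigma\le3R_0\le\bar\sigma$. Put $R=AE(J)/\theta\in(0,R_0]$. We claim that
$$\|\hat p_I(\xi)\|\le2\theta\qquad\text{for all }I\subset J,\ 1\le\xi\le\sigma+R.\tag{13}$$
If not, then by continuity (13) fails at some $\xi<\sigma+R$. Cut $I$ at the first point where the partial integral has norm $\theta$. Both pieces are resonant at $\xi$, and one has energy at most $E(J)/2$. Its cost is at most $\xi+R<\sigma+2R$, which contradicts minimality. This selection follows the pattern of Ekeland (1974).

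By (5), choose $j$ with $|\phi(X_j)^{\top}\hat p_J(\sigma)|\ge\mu\theta$. Choose a sign $\varsigma$ with $\varsigma\,\phi(X_j)^{\top}\int_Jp\ge0$. Finally, choose $\varphi$ so that
$$\varsigma\,\phi(X_j)^{\top}\int_Jp(\tau)\cos(\sigma\tau+\varphi)\,d\tau=|\phi(X_j)^{\top}\hat p_J(\sigma)|.$$
The coefficient $b=\varsigma(1+\epsilon\cos(\sigma t+\varphi))$ lies in $\mathcal B(\bar\sigma)$. It satisfies (10), since $\epsilon\mu\theta=4\nu$.

*Case B: no resonant pair has $\xi\le R_0$.* Take $J=J_0$, $\sigma=0$, $R=R_0$, $b=1$ and $j=1$. Then (10) and (13) again hold.

*Step 4: the brackets are too weak.* In both cases, $R\le R_0$, $E(J)\le R\theta/A$ and $\sigma+R\ge1$. For $0\le\xi<1$, integration by parts and (13) at frequency $1$ give
$$\|\hat p_I(\xi)\|\le2\theta(1+|I|)\le4\theta.$$
Since $p$ is real, the bound $4\theta$ holds for all $|\xi|\le\sigma+R$. Multiplication by $b$ shifts frequencies only by $0$ and $\pm\sigma$, with total weight less than $2$. Therefore
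$$\|\hat P_I(\xi)\|\le\sqrt{8^2+4^2}\,\theta<9\theta\quad(I\subset J,\ |\xi|\le R),\qquad \int_J\|P\|^2\le\frac{5R\theta}A.$$

Let $\Lambda=\lceil\log_2(R_0/\theta)\rceil$. By (12),
$$(\Lambda+4)\theta\le\theta\big(5+\log_2(2A\kappa_1/\theta)\big)+\frac{12c_1}{\epsilon\mu}\le\frac1A$$
once $\nu_0$ is small. Write $J=[s,t]$ and apply Lemma 1 on each $[s,t']\subset J$, with Fourier bound $9\theta$ and energy bound $5R\theta/A$. Together with (11), it gives
$$\mathcal R([s,t'])\le L^2\exp(9L/A)\,(9\kappa_1+81+50)\,\frac\theta A\le2\nu.$$
Thus (9) and (10) both hold, contrary to Step 1. So (12) is false, and (8) follows with $c=\min\{c_0,c_1\}$. $\square$

**Remark 2.** The proof explains the two terms in the minimum. On a window of length of order $\nu$, the brackets must cancel an outward drift of order $\nu$. To avoid resonance, the Fourier integrals of the dither must be $O(\nu)$ inside the exosystem band, so each octave there supplies only $O(\nu^2)$. The dither must either reach the edge of the band or occupy about $1/\nu$ octaves.

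### 3.2. Extremum-Seeking Control Design

Both possibilities are realized by the law
$$u=\delta\,\omega(t)\cos\Big(\int_0^t\omega(\tau)\,d\tau+k\Psi(|e|)\Big)+\chi(t).\tag{14}$$
Here $\chi$ is any measurable signal with a known bound $\bar\chi$, such as zero or the output $\chi_s$ of (2b). A constant $\omega$, with $\delta=\sqrt{\alpha/\omega}$ and $\Psi(x)=x^2$, gives (2a). The second choice is the periodic sweep
$$\frac1{\omega(t)}=\delta\exp(-\Lambda)+\mathrm{dist}(t,T\mathbb Z),\qquad T=2\delta\big(1-\exp(-\Lambda)\big).\tag{15}$$
It spends the same number of cycles in every octave. Chirped dithers were used by Yilmaz and Krstić (2024) for prescribed-time convergence. Here the sweep limits the harm that any one frequency of $b$ can do.

**Theorem 2.** *Let Assumptions 2 and 3 hold. Fix $\lambda>0$, $r\ge0$, $\bar\chi\ge0$, a compact set of initial values of $(z,e)$, and $\Psi\in C^2[0,\infty)$ with $\Psi'>0$ on $[r,\infty)$. There are $C,\nu_0>0$, independent of $\bar\sigma$, such that for $k\ge1$ and $0<k\nu\le\nu_0$ the law (14) admits the following tunings.*

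*(a) If $\bar\sigma<\infty$, a constant $\omega$ with*
$$\delta\omega\le C\max\big\{1/(k\nu),\sqrt{\bar\sigma/k}\big\}.$$

*(b) For every $\bar\sigma\le\infty$, one and the same periodic dither given by (15), with*
$$\|\delta\omega\|_\infty\le\exp\big(C/(k\nu)\big),\qquad \|\delta\omega\|_1\le C/(k\nu).$$

*With either tuning, every solution of (1) that starts in the compact set at a time $t_0\ge0$ has bounded $(z,y)$ and satisfies*
$$|e(t)|\le\max\{|e(s)|-\lambda(t-s),\,r\}+\nu\qquad(t\ge s\ge t_0).\tag{16}$$

*Proof:* Take $\nu_0\le1$. Choose $r_1$ exceeding both $r$ and all initial values of $|e|$ by more than $1$. While $|e|\le r_1$, Assumption 2 gives a uniform bound on $z$. During that time, with $\Phi=\int_0^t\omega$,
$$\dot e=d(t)+b(t)\,\delta\omega\cos\big(\Phi+k\Psi(|e|)\big),\qquad |d|\le\bar d,$$
where $d=Hz+Ky+D_2-\dot q+b\chi$. The bound $\bar d$ does not depend on $k$ or on the dither.

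It suffices to prove
$$|e(t_2)|\le|e(t_1)|-\lambda(t_2-t_1)+\nu\tag{17}$$
whenever $|e|\le r_1$ on $[t_0,t_2]$ and $|e|>r$ on $(t_1,t_2]$. Indeed, if $|e(t)|>r$, let $t_1$ be the last time in $[s,t]$ at which $|e|=r$, or $s$ if there is none. Then (17) gives (16) up to the first time that $|e|=r_1$. Taking $s=t_0$ shows that this time never occurs.

On such an interval $e$ has constant sign. We apply Lemma 2 to $x=|e|$, changing the signs of $d,b,\beta$ if $e<0$. In both tunings below, $k\delta\le\delta_0$ and $\delta\le1$ for small $\nu_0$. Write $\xi_j=\sigma_j/\omega$.

*(a)* Choose
$$\alpha=\frac{2\bar d+\lambda}{\kappa k},\qquad \omega=\max\Big\{\frac{4B\bar\sigma}{b_0},\frac{36B^2\alpha}{\nu^2}\Big\},\qquad \delta=\sqrt{\alpha/\omega},$$
and let $\beta=\sum_jc_j(1+\xi_j)^{-1}\exp(\imath\sigma_jt)$. Then $\varrho=0$. Since $|\xi_j|\le b_0/(4B)\le1/4$, we have $|\beta-b|\le b_0/3$, so (6) holds. Since $6B\delta\le\nu$, inequality (7) gives (17). The amplitude $\delta\omega=\sqrt{\alpha\omega}$ has the stated bound.

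*(b)* Put $C_1=4\bar d+2\lambda+26B$ and $\delta=\nu/(6B+C_1)$. Let $\Lambda$ be the least multiple of $\pi$ with $\Lambda\ge C_1/(2\kappa k\delta)$. From (15),
$$\delta\le T\le2\delta,\qquad \max\delta\omega=\exp\Lambda,\qquad \int_0^T\omega=2\Lambda.$$
Hence the dither is $T$-periodic, and $\|\delta\omega\|_1\le2\delta\Lambda(1+1/T)\le4\Lambda$. This proves the amplitude bounds.

We now replace the singular multiplier $1/(1+\xi)$ by a bounded one:
$$\mathfrak m(\xi)=\frac{1+\xi}{1+\xi^2},\qquad \beta(t)=\sum_jc_j\,\mathfrak m(\xi_j(t))\exp(\imath\sigma_jt).$$
We have $|\mathfrak m|\le2$ and $|\mathfrak m'|\le2/(1+\xi^2)$. By (15), $|\dot\xi_j|=|\sigma_j|=\omega|\xi_j|$ almost everywhere. Since $\xi\mathfrak m$ and $\xi\mathfrak m'$ are bounded, $\beta$ is Lipschitz and may be differentiated term by term.

To verify (6), consider for each fixed $\omega>0$ the real function
$$b_\omega(t)=\frac\omega2\int_{\mathbb R}\exp(-\omega|\tau|)\,b(t-\tau)\,d\tau=\sum_j\frac{c_j\exp(\imath\sigma_jt)}{1+\sigma_j^2/\omega^2}.$$
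Then $\beta=b_\omega-\imath\omega^{-1}\partial_tb_\omega$, evaluated at $\omega=\omega(t)$. So $\mathrm{Re}\,\beta$ is an average of values of $b$. The continuous function $b$ has constant sign, which gives $b\,\mathrm{Re}\,\beta\ge b_0^2$. Also $|\beta|\le2B$.

Next, $1-(1+\xi)\mathfrak m(\xi)=-2\xi/(1+\xi^2)$. Therefore
$$
|\varrho|\le\delta\sum_j|c_j|\,\Big|\omega\big(1-(1+\xi_j)\mathfrak m(\xi_j)\big)+\imath\,\mathfrak m'(\xi_j)\dot\xi_j\Big|
\le4\delta\sum_j|c_j|\frac{|\dot\xi_j|}{1+\xi_j^2}.
$$
In one period, each $\xi_j$ keeps its sign and traverses an interval once in each direction. The total variation of $\arctan\xi_j$ is thus at most $\pi$. It follows that $\int|\varrho|\le4\pi B\delta\le13B\delta$ on every interval of length $T$. This bound depends neither on $\Lambda$ nor on the frequencies.

On every interval of length $T$, we now have
$$\int(2\bar d+\lambda+2|\varrho|)\le C_1\delta\le2\kappa k\delta^2\Lambda=\int\kappa k\delta^2\omega.$$
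Split $[t_1,t_2]$ into full periods and one shorter interval. Then (7) gives
$$x(t_2)-x(t_1)+\lambda(t_2-t_1)\le(6B+C_1)\delta=\nu,$$
which is (17). $\square$

**Remark 3.** For $\Psi(x)=x^2$, any $r>0$ is allowed. Tuning (b) then achieves semi-global practical regulation without a time-scale separation between the dither and the coefficient. For $\Psi(x)=x$, one may take $r=0$ and $\lambda=\lambda_0r_1$, and then (16) implies (3). The internal model is treated only as a bounded signal, so no convergence of $\vartheta$ is claimed.

## 4. Example

Consider the following instance of (1), with a decoupled equation $\dot z=-z$ omitted:
$$
\begin{gathered}
\dot y=y\pm(1+\epsilon v_1)(u-v_3),\qquad e=y,\\
\dot v_1=\sigma v_2,\qquad \dot v_2=-\sigma v_1,\qquad \dot v_3=0.
\end{gathered}\tag{18}
$$
Here $v_1^2+v_2^2\le1$, $v_3=1$ and $1\le\sigma\le\bar\sigma$. The exosystem has the distinct eigenvalues $0,\pm\imath\sigma$, and the steady-state input is the nonzero constant $v_3$. All four standing assumptions of Wang, Guay and Dochain (2023) therefore hold. Up to scaling, the coefficient has the form $-4+0.05v_1$ used in their simulation.

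The admissible coefficients include $\mathcal B(\bar\sigma)$. Assumptions 2 and 3 hold with $b_0=1-\epsilon$ and $B=1+\epsilon$.

**Corollary 1.** *Apply to (18) any fixed regulator*
$$u=\phi_0(X)+\phi(X)^{\top}p(t),\qquad \dot\zeta=\psi_0(X)+\psi(X)p(t)$$
*with locally Lipschitz data. Suppose that the components of $\phi$ are linearly independent on a nonempty open set $\mathbb O\subset\{e>0\}$. Then every dither with overshoot at most $\nu\le\nu_0$ satisfies (8), where $c,\nu_0>0$ depend only on $\epsilon$, $\mathbb O$ and the regulator data.*

*Proof:* Suppose first that $\phi_0-1=\phi^{\top}p_0$ on $\mathbb O$ for a constant vector $p_0$. Use the dither $p+p_0$ and put $f_2=\psi_0-\psi p_0$. Otherwise, append the constant dither $1$ with shape $\phi_0-1$, and put $f_2=\psi_0$.

In both cases the closed loop agrees on $\mathbb O$ with a system (4) that has $f_1=e$ and satisfies Assumption 1. The norms of the dither change by at most a constant. The term $c/\nu$ in (8) absorbs this change for small $\nu$. $\square$

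We now let the phase gain of regulator (2) vary together with the waveform. For $\Psi(x)=x^2$ or $\Psi(x)=x$, consider
$$u=p_1(t)\cos\big(k\Psi(|e|)\big)-p_2(t)\sin\big(k\Psi(|e|)\big)+\chi_s(\eta,\vartheta),\tag{19}$$
with $\zeta=\mathrm{col}(\eta,\varpi,\vartheta)$ governed by (2b). Let $\mathbb O=\{\frac12<e<5,\ \|\zeta\|<1\}$. For $i\in\{1,2,\infty\}$, let $U_i$ be the infimum of $\|p\|_i$ over all dithers with overshoot at most $\nu$ for (18) and (19). Put
$$\mathcal U(c)=\max\Big\{\frac1{k\nu},\ \min\Big\{\sqrt{\frac{\bar\sigma}k},\ \exp\Big(\frac c{k\nu}\Big)\Big\}\Big\}.$$

**Corollary 2.** *There are $c,C,\nu_0>0$, depending only on $\epsilon$ and the internal model, such that for all $k\ge1$, $0<k\nu\le\nu_0$ and $\bar\sigma\in[1,\infty]$,*
$$c\,\mathcal U(c)\le U_2\le U_\infty\le C\,\mathcal U(C),\qquad \frac c{k\nu}\le U_1\le\frac C{k\nu}.$$

*Proof:* The dither $p=\delta\omega\,\mathrm{col}(\cos\Phi,\sin\Phi)$ turns (19) into (14). The upper bounds follow from Theorem 2 with $r=\frac12$ and $\lambda=1$, using the better of the two tunings.

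For the lower bounds, append $p_3=1$ with shape $\chi_s-1$, so that the closed loop has the form (4) with $f_1=e$. For $j=1,2,3$, let $X_j=\mathrm{col}(e_j,0)$, where $e_j>0$ solves
$$k\Psi(e_j)=k+(j-1)\pi/2.$$
Then $1\le e_j\le1+\pi$. After an orthogonal change of their first two coordinates, the vectors $\phi(X_j)$ are
$$(1,0,-1),\qquad(0,1,-1),\qquad(-1,0,-1).$$
They form a basis, and $\mu$ in (5) is independent of $k$.

Rescale by $\tilde X=kX$ and $\tilde t=kt$. The vector fields become $f(\tilde X/k)$ and $g(\tilde X/k)$. On $\mathbb O$, the maps $f$ and $g$ are bounded independently of $k$, and $\mathrm{Lip}(g)=O(k)$. The rescaled system thus satisfies (5) about the points $kX_j$, with $r_0=\frac14$, $a=\frac12$ and $L$ independent of $k$. Its overshoot is at most $k\nu$ on the horizon $[0,k]$. Its admissible coefficients include $\mathcal B(\bar\sigma/k)$, a class invariant under time shifts.

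Apply Theorem 1 on each of the $\lfloor k\rfloor\ge k/2$ unit windows and add the integrals. This gives
$$\|\mathrm{col}(p,1)\|_1\ge\frac c{2k\nu},\qquad \|\mathrm{col}(p,1)\|_2\ge\frac c2\,\mathcal U(c).$$
Removing the third component changes each norm by at most $1$. For small $\nu_0$, reducing $c$ completes the proof. $\square$

For this example, the three regimes are as follows.

| Exosystem bandwidth | Least RMS or peak amplitude | Attained by |
|---|---|---|
| $\bar\sigma/k\le(k\nu)^{-2}$ | order $1/(k\nu)$ | sinusoid |
| $(k\nu)^{-2}\le\bar\sigma/k\le\exp(2c/(k\nu))$ | order $\sqrt{\bar\sigma/k}$ | sinusoid above the band |
| $\bar\sigma/k\ge\exp(2c/(k\nu))$, including $\bar\sigma=\infty$ | $\exp\Theta(1/(k\nu))$ | sweep (15) |

For $\Psi(x)=x$, Remark 3 shows that the same law holds if Definition 1 is replaced by the stronger objective (3), with constants that also depend on $\lambda_0$.

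**Remark 4.** The dependence on $\bar\sigma$ disappears if any one of three ingredients is removed.

- If the direction is known, proportional feedback with a fixed gain makes $\dot e<0$ on $\mathbb O$ for every $\sigma$.
- If $b$ is constant, Theorem 2(a) gives amplitude $O(1/(k\nu))$.
- If $\sigma$ is known, amplitude $O(1/(k\nu))$ again suffices.

For the last claim, put $\omega_*=36B^2\alpha/\nu^2$. If $\sigma\le5\omega_*$, use tuning (a) with $\bar\sigma=\sigma$. Otherwise take $\omega=\omega_*$ in the proof of (a). Then $\varrho=0$ and $|\beta-\mathrm{sgn}\,b|\le\epsilon/4$, so (6) and (17) still hold.

**Remark 5.** The lower bounds are worst-case statements about overshoot, for dithers fixed in advance. They do not bound the ultimate error of a regulator that accepts a large overshoot. They also do not cover dithers retuned from measurements, or guarantees that hold only with high probability for each $\sigma$.

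The exponential cost can be avoided by sharpening the feedback shape. By Corollary 2, $k$ of order $1/\nu$ gives a bounded amplitude, much as with the periodic switching function of Oliveira, Hsu and Peixoto (2011). For $\bar\sigma=\infty$, an amplitude polynomial in $1/\nu$ requires $k$ to be at least of order $1/(\nu\log(1/\nu))$.

## 5. Conclusion

We have bounded from below, over all waveforms fixed in advance, the dither amplitude that an extremum-seeking regulator needs for a small overshoot when an uncertain exosystem modulates a coefficient of unknown sign. On the scalar example, a suitably tuned sinusoid in the regulator of Wang, Guay and Dochain (2023) is optimal up to a constant factor until the bandwidth is exponential in $1/(k\nu)$. For larger bandwidths, a periodic sweep is optimal up to the constant in the exponent. The value of that constant remains open.
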